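# When Does an Observational Study Sharpen a Trial? Optimal Unbiased Data Fusion on Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A large observational study (OBS) can be confounded and still sharpen a small randomized controlled trial (RCT). Jung and Yang (2026) showed this for one causal diagram. We determine how much can be borrowed on an arbitrary diagram, with hidden confounders, mechanisms that differ between the sources, and any mix of discrete and continuous variables. No smoothness is assumed. We prove a finite-sample lower bound on the variance of every unbiased estimator of the average treatment effect (ATE), and construct an exactly unbiased estimator that attains it asymptotically. We then read the value of the OBS off the graph. When every recorded variable may affect the outcome in the trial, a polynomial-time test places the diagram in one of three classes. In the first, the OBS is useless. In the second, it generically lowers the variance, by a factor that can be arbitrarily large, but the trial sets the rate. In the third, the OBS sets the rate, and one randomized unit suffices for exact unbiasedness.

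## 1 Introduction

Jung and Yang (2026) combine an RCT with an OBS under a strict rule: the OBS may lower the variance but may not introduce bias. Their estimator, AIPWF, is built for the diagram with covariates, a treatment, and an outcome. It uses a prediction-powered correction (Angelopoulos et al., 2023), which they show removes at most the variance of the conditional effect. They also observe that graphical data-fusion theory says little about an effect that the trial already identifies.

Two questions follow. Is their cap a property of one estimator or of the problem? And what can be borrowed when the diagram has mediators, surrogates, instruments, or mechanisms that change between sources? Our contributions are:

(i) **A variance bound** for every diagram. It holds for all unbiased estimators at all sample sizes, and it also constrains uniformly valid confidence limits (Thm. 1).

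(ii) **An exactly unbiased estimator** that attains the bound without any rate condition, with uniformly valid Wald intervals (Thm. 2).

(iii) **A graphical criterion** for whether the OBS helps. When all recorded variables may affect the outcome, it helps if and only if it identifies, in a derived diagram, the mechanism of at least one variable that is unchanged between the sources (Thm. 3, Cor. 1).

Section 2 gives the setting, Section 3 the bound and the estimator, and Section 4 the criterion. Section 5 works out examples and shows that the cap of Jung and Yang belongs to the problem. Proofs are in the appendix.

### 1.1 Related Work

**Transportability.** Graphical methods decide whether given sources identify an effect (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Bareinboim and Pearl, 2016). The condition in Thm. 3(iii) is their criterion, applied to our derived diagram. Identification does not distinguish a useless OBS from one that removes most of the variance.

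**Efficiency under data fusion.** Li and Luedtke (2023) and Graham et al. (2024) derive efficiency bounds when the sources share specified conditional distributions. Xu et al. (2026) allow shared functionals of conditional distributions. We derive what is shared from the diagram and prove that the list is exhaustive. The shared objects need not be conditional distributions (Sec. 5).

**Efficiency with one source.** Guo et al. (2023) determine which variables are informative in a diagram without hidden variables. With hidden variables, Nabi et al. (2026) study efficiency under nested Markov constraints, and Wei (2026) treats all positive finite-state nested Markov models. Our reachable sets are those of Richardson et al. (2023), and our coordinates adapt Evans and Richardson (2019). Lemma 4 builds on the perturbation idea of Evans (2018), who worked with one source at the uniform discrete law.

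**Continuous variables.** Robins and Ritov (1997) showed that adjustment for a continuous confounder has no uniform guarantee without smoothness. Lemma 3 uses the device of Shah and Peters (2020) of hiding information in low-order digits.

## 2 Background and Setting

A *diagram* $G$ is a directed acyclic graph on a finite set $V$ of recorded variables and finitely many hidden roots. It contains a treatment $A\in\{0,1\}$ and an outcome $Y$ that descends from $A$. Put $W=V\setminus\{A\}$. A set $\Delta\subseteq W$ lists the *shifted* variables, whose mechanisms may differ between the RCT ($s=R$) and the OBS ($s=O$). Write $V_R=W$ and $V_O=V$.

A recorded variable is either *continuous*, with range $[0,1]$, or *discrete*, with a finite range in $[0,1]$ that contains $0$ and $1$. Only measurability is used, so a continuous covariate vector can be coded as one continuous variable. Let $K$ be the set of continuous variables. Densities are relative to the product $\nu$ of the uniform laws $\nu_v$.

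**Assumption 1 (Trial design).** In the RCT, $A=1$ with a known probability $e$. It depends only on recorded non-descendants of $A$ and is bounded away from $0$ and $1$.

**Assumption 2 (Mechanisms).** The hidden variables are independent and have the same laws in both sources. Each $v\in V_s$ has a conditional density $k_v^s$ given its parents, bounded above and away from zero. For $v\in W\setminus\Delta$, $k_v^R=k_v^O$.

A *model* is any choice of hidden laws and mechanisms satisfying Assumption 2. The bounds may vary between models. Averaging over the hidden variables, set

$$q_s=\mathbb E\prod_{v\in V_s}k_v^s,\qquad q=(q_R,q_O).$$

An OBS record has density $q_O$. An RCT record has density $\pi q_R$, where $\pi=2e$ if $a=1$ and $\pi=2(1-e)$ if $a=0$. The ATE in the trial population is

$$\theta=\mathbb E_R[Z],\qquad Z=\frac{AY}{e}-\frac{(1-A)Y}{1-e}.$$

We observe $n$ RCT records and $N$ OBS records, all independent. An estimator is *unbiased* if its mean is $\theta$ in every model.

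## 3 Fusion for the ATE

### 3.1 Shared Kernels

Without smoothness, a continuous variable can pass all of its inputs to its children in digits too fine for a sample to resolve. The following diagram accounts for this.

**Definition 1 (Working diagram).** Give every recorded $v$ a new hidden parent $U_v$. For each directed path from a vertex $w$ to $v$ whose interior vertices are all continuous, add $w\to v$, and mark $v$ if $w$ is continuous and shifted. Then delete all edges out of continuous variables. Call the result $\bar G$. Let $\bar\Delta$ consist of $A$, $\Delta$, and the marked variables.

For discrete data, $\bar G$ is just $G$ with the private noises drawn. Graphical terms refer to $\bar G$ unless $G$ is named.

For $S\subseteq V$, let $\mathrm{pa}(S)$ be the set of recorded parents of its members. These are all discrete. The *heads* of $S$ form the set $H(S)=S\setminus\mathrm{pa}(S)$. Two variables are *linked* if they have a common hidden parent. The *districts* of $S$ are its connected components under links within $S$.

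**Definition 2 (Shared sets).** A set is *reachable* from $T$ if it arises from $T$ by repeatedly deleting a head or a district of the current set. Let $\mathcal I_s$ be the family of nonempty connected sets reachable from $V_s$. A set $C\in\mathcal I_O$ is *shared* if $C\cap\bar\Delta=\emptyset$. A variable $v$ is shared if $\{v\}$ is.

To test whether $C$ is reachable, delete heads and districts that avoid $C$ until none remains, and check whether the result is $C$. This takes polynomial time.

For $S\subseteq V_s$, define the *kernel*

$$Q_s[S]=\int\mathbb E\prod_{v\in S\cup K}k_v^s\;d\nu_{K\setminus S}.\tag{1}$$

It is the density of $x_S$ when the discrete variables outside $S$ are set by intervention.

**Lemma 1 (Kernel identities).** The kernel $Q_s[S]$ depends only on $x_{S\cup\mathrm{pa}(S)}$ and is the product of the kernels of the districts of $S$. Integrating out a head $h$ gives $Q_s[S\setminus\{h\}]$. Every shared $C$ lies in $\mathcal I_R$ and satisfies $Q_R[C]=Q_O[C]$.

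Let $\mathcal H_C\subset L^2(\nu)$ consist of the functions of $x_{C\cup\mathrm{pa}(C)}$ that integrate to zero in each head of $C$. Let $\Pi_C$ be the orthogonal projection onto it. For $C\in\mathcal I_s$, call $\psi_{s,C}=\Pi_CQ_s[C]$ a *block*. Counting each shared block once, the blocks form a vector

$$\psi\in\mathcal H=\mathcal H_*\oplus\mathcal H_R\oplus\mathcal H_O$$

of shared, trial-only, and OBS-only blocks. Inclusion–exclusion and Lemma 1 give

$$Q_s[C]=\psi_{s,C}-\sum_{\emptyset\ne T\subseteq H(C)}(-1)^{|T|}Q_s[C\setminus T],\qquad Q_s[\emptyset]=1.\tag{2}$$

Together with the product over districts, this recursion expresses $q=F(\psi)$. The map $F$ is a signed sum of products of blocks with disjoint sets $C$. Each continuous variable occurs in at most one factor, so $F$ is a continuous polynomial map from $\mathcal H$ to $L^2(\nu)^2$.

### 3.2 Variance Bound and Oracles

Let $\dot F$ be the derivative of $F$ at the true $\psi$. For $g\in\mathcal H$, define

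$$\ell_s(g)=\frac{\dot F_sg}{q_s},\qquad I_s(g)=\mathbb E_s[\ell_s(g)^2],\qquad \dot\theta(g)=\mathbb E_R[Z\,\ell_R(g)].$$

For a sample-size ratio $\kappa\ge0$, set

$$B(\kappa)=\sup_{g\in\mathcal H}\{2\dot\theta(g)-I_R(g)-\kappa I_O(g)\},\qquad B(\infty)=\lim_{\kappa\to\infty}B(\kappa).\tag{3}$$

**Theorem 1 (Lower bounds).** The following hold for every diagram and every model.

(i) For all $n\ge1$ and $N\ge0$, every unbiased estimator $T$ satisfies
$$n\operatorname{Var}(T)\ge B(N/n).$$

(ii) Let $n\to\infty$ and $N/n\to\kappa<\infty$, with $B(\kappa)>0$. Suppose a lower confidence limit $L_n$ satisfies $P(L_n>\theta)\le\alpha+o(1)$ uniformly over models. Then, for every $h>0$,
$$\limsup_n P\big(L_n>\theta-h/\sqrt n\big)\le\Phi\big(h/\sqrt{B(\kappa)}-z_{1-\alpha}\big).$$

Part (ii) makes no unbiasedness assumption.

The bound has a prediction-powered form. For a linear functional $\omega$ on $\mathcal H$, let $B_s(\omega)=\sup_g\{2\omega(g)-I_s(g)\}$ be the bound for estimating it from source $s$ alone. We identify vectors with functionals.

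**Proposition 1 (Oracle split).** For $0<\kappa<\infty$,

$$B(\kappa)=\min_{\omega\in\mathcal H_*}\Big\{B_R(\dot\theta-\omega)+\frac{B_O(\omega)}{\kappa}\Big\},\qquad B(\infty)=\sup_{g\in\mathcal H_R}\{2\dot\theta(g)-I_R(g)\}.\tag{4}$$

If $B(\infty)<B(0)$, then $B(\kappa)<B(0)$ for every $\kappa>0$.

Thus the oracle estimates a functional of the shared kernels from the OBS and the remainder from the trial. In AIPWF, that functional is the mean of an effect prediction.

### 3.3 Algorithm and Confidence Intervals

The blocks can be computed from $q$ by a map $\Psi$, constructed in the appendix. Hence $q-F(\Psi(q))=0$ in every model. We turn this identity into control variates.

A *cell* fixes all discrete variables and places each continuous variable in a dyadic interval of a common length. Let $c_1,c_2,\dots$ list the pairs of functions that are a cell indicator in one source and zero in the other. Define

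$$\Gamma_j(q)=D(q)\,\big\langle c_j,\;q-F(\Psi(q))\big\rangle,\tag{5}$$

where $D>0$ is a common denominator. We show that $\Gamma_j$ is a polynomial in finitely many means of known bounded functions. It therefore has an unbiased U-statistic $\widehat\Gamma_j$, which estimates each monomial from distinct records. This statistic has mean zero in every model.

Let $(d_{R,j},d_{O,j})$ be the gradient of $\Gamma_j$ in $q$, and put

$$\Sigma(\beta)=\operatorname{Var}_R\Big(Z-\sum_{j\le J}\beta_j\frac{d_{R,j}}{\pi}\Big)+\frac nN\operatorname{Var}_O\Big(\sum_{j\le J}\beta_jd_{O,j}\Big).$$

**Algorithm 1.** The input is the two samples and an integer $J\ge1$.

1. Set aside $\lfloor\sqrt n\rfloor$ records of each source for tuning.
2. On these, form the plug-in estimate $\widehat\Sigma$ and minimize it over $[-J,J]^J$ to get $\widehat\beta$.
3. On the other records, compute $\widehat\theta=\bar Z-\sum_{j\le J}\widehat\beta_j\widehat\Gamma_j$, where $\bar Z$ is the trial average of $Z$.
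4. Return $\widehat\theta$ and $\widehat B=\widehat\Sigma(\widehat\beta)+1/J$.

If the samples are too small to form the U-statistics, use $\bar Z$.

**Theorem 2 (Unbiased attainment).** The estimator $\widehat\theta$ is unbiased at all sample sizes. Fix $\alpha<1/2$, and let $n\to\infty$ with $N/n\to\kappa\in(0,\infty]$. There is a sequence $J\to\infty$, not depending on the model, such that:

(i) In every model, $n\operatorname{Var}(\widehat\theta)\to B(\kappa)$, $\widehat B\to_pB(\kappa)$, and $\sqrt n(\widehat\theta-\theta)\Rightarrow N(0,B(\kappa))$.

(ii) Each of the limits $\widehat\theta\pm z_{1-\alpha}(\widehat B/n)^{1/2}$ errs with probability at most $\alpha+o(1)$, uniformly over models.

The same construction without the OBS attains $B(0)$.

Both parts of Thm. 1 are therefore sharp. The value of the OBS is $B(0)-B(\kappa)$, measured against the best trial-only analysis that also uses the diagram.

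## 4 When the OBS Helps

Let $W^*$ consist of $Y$ and its ancestors in $\bar G$ with $A$ removed. We use three terms for a variable $v\in W$.

- It is *relevant* if its district in $W$ meets $W^*$.
- It is a *cause* if $v=Y$ or if $G$ has a directed path from $v$ to $Y$ that avoids $A$.
- It is *prognostic* if it is a cause, or if in $G$ it shares a hidden parent with a cause that is not an ancestor of $v$.

A property is *generic* if it holds on an open dense subset of the pairs $q$ of models, in the supremum norm.

**Theorem 3 (Graphical criterion).** The following hold for every diagram.

(i) If no relevant variable is shared, then $B(\kappa)=B(0)$ for every model and every $\kappa$.

(ii) If some prognostic variable is shared, then generically $B(\kappa)<B(0)$ for all $\kappa>0$. Moreover, there are models with $B(\infty)/B(0)$ arbitrarily small.

(iii) If every district of $W^*$ is shared, there is an unbiased estimator that uses one RCT record and has variance $O(1/N)$ in each model. Otherwise, generically $B(\infty)>0$.

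**Corollary 1 (Three classes).** Suppose every variable in $W$ is prognostic, as happens when each is a cause. Then exactly one row applies.

| Diagram | Value of the OBS |
|---|---|
| No variable is shared | None, in every model |
| Some variable is shared, but some district of $W^*$ is not | Generically $0<B(\infty)<B(0)$, and the ratio can be arbitrarily small |
| Every district of $W^*$ is shared | Unbiased estimation with variance $O(1/N)$, for any $n\ge1$ |

This is immediate from Thm. 3. Outside Cor. 1, the theorem leaves the existence of a gain undecided only when some relevant variable is shared but no prognostic variable is. Thms. 1 and 2 still give the optimal variance there, and the proof shows that the gain is either always zero or generically positive.

## 5 Examples

**The diagram of Jung and Yang.** Let $X$ collect the recorded non-descendants of $A$. Let $\tau(X)$ be the conditional effect and $\sigma_a^2(X)$ the outcome variance in arm $a$.

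**Corollary 2.** Suppose a continuous covariate is a parent in $G$ of every other recorded variable. If no component of $X$ is shifted, then

$$B(\kappa)=\mathbb E_R\Big[\frac{\sigma_1^2(X)}{e}+\frac{\sigma_0^2(X)}{1-e}\Big]+\frac{\operatorname{Var}_R\tau(X)}{1+\kappa}.$$

If that covariate is shifted, then $B(\kappa)=B(0)$.

The display is the oracle variance of AIPWF with exact regressions and effect prediction $\tau$. No unbiased estimator improves on it, whatever mediators are recorded. This remains true if the diagram rules out hidden confounding.

**A surrogate.** Take $A\to L\to Y$, with a hidden parent of $A$ and $L$ and no shift. If $L$ is discrete, then $Y$ is shared and $L$ is not. Let $p_a$ be the law of $L$ in arm $a$, let $m(l)=\mathbb E[Y\mid L=l]$, and put $e_1=e$ and $e_0=1-e$. The mechanisms of $L$ and $Y$ have orthogonal scores, so (3) separates:

$$B(\kappa)=\sum_a\frac{\operatorname{Var}_{p_a}m(L)}{e_a}+\sum_l\frac{\{p_1(l)-p_0(l)\}^2\operatorname{Var}(Y\mid L=l)}{P_R(l)+\kappa P_O(l)}.$$

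Here a large OBS removes the outcome noise, although there is no covariate. If $L$ is continuous, nothing is shared and the OBS is useless.

**An instrument.** Take $L\to A\to Y$, with a hidden parent of $A$ and $Y$ and no shift. Only $L$ is shared, and it is not relevant. The OBS is useless.

**A shared kernel that is not a conditional law.** Take discrete $A\to L_1\to L_2\to Y$, with hidden parents for the pairs $(A,L_1)$ and $(L_1,Y)$, and with $L_2$ shifted. Deleting $L_2$, $L_1$, and $A$ in turn shows that $Y$ is shared. Its kernel is

$$\sum_{a,l_1}P_O(y\mid a,l_1,l_2)P_O(a,l_1).$$

The district $\{L_2\}$ is not shared, so this diagram is in the middle class.

## 6 Conclusion

On any causal diagram, the shared kernels contain everything that an unbiased analysis can borrow from the OBS (Thm. 1), and polynomial control variates recover all of it (Thm. 2). When the recorded variables are prognostic, the graph decides whether the gain is absent, partial, or a change of rate (Cor. 1). A graphical answer for the remaining diagrams is open. Algorithm 1 may need polynomials of high degree, and its variance converges model by model. We make no claim about its computational cost or its small-sample performance.

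## Appendix A: Proofs

Fix a topological order of $G$ in which the non-descendants of $A$ precede $A$. It also orders the recorded variables of $\bar G$. Write $S_{\le v}$ and $S_{<v}$ for initial segments of $S$.

### Reachability

If $S$ is reachable from $T$, then $S\cap T'$ is reachable from $T\cap T'$. Indeed, after intersection with $T'$, a deleted head is absent or still a head, and a deleted district becomes a union of districts.

Taking $T'=W$ shows that shared sets lie in $\mathcal I_R$. Taking $S\subseteq T'\subseteq T$ shows that $S$ is reachable from $T'$, which justifies the test in Sec. 3.1. The last element of any set is a head, so the first element of a shared set is a shared variable.

### Working models and Lemma 1

A *working model* has independent hidden variables on $\bar G$ and conditional laws $\bar k_v^s$ given the parents in $\bar G$. These agree between the sources outside $\bar\Delta$. They may be degenerate, but each averaged product $\mathbb E\bigotimes_{v\in S}\bar k_v^s$ must have a bounded density, again denoted $Q_s[S]$. Its pair is $q=(Q_R[W],Q_O[V])$.

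**Lemma 2.** Every model has the same kernels as a working model with this property: for each $v$, there is an event $\Omega_v$ of positive probability, determined by $U_v$, on which $\bar k_v^s=\nu_v$.

*Proof.* For $j$ equal to $v$ or to a continuous $G$-parent of $v$, store in $U_j$ an independent coin $\xi_{v,j}$ with success probability $\delta$. Let $\delta_v$ be the probability that some coin $\xi_{v,j}$ succeeds. For small $\delta$, we can write $k_v^s=\delta_v+(1-\delta_v)\tilde k_v^s$ with a density $\tilde k_v^s$.

Draw $x_v$ from $\nu_v$ if one of its coins succeeds, and from $\tilde k_v^s$ otherwise. Different variables use different coins, so the model is unchanged. For continuous $v$, store the randomness of this draw in $U_v$ too. Substituting recursively for continuous parents makes each mechanism a function of its parents in $\bar G$. It depends on the source only if $v\in\bar\Delta$. The kernels are those in (1).

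Let $\Omega_j$ be the event that all coins stored in $U_j$ succeed. On it, $x_j$ is uniform, and if $j$ is continuous then no $G$-child uses its value. We can therefore redraw $x_j$ from $\nu_j$ on $\Omega_j$ without changing any kernel. ∎

Lemma 1 follows, because it holds in every working model. A head occurs only in its own factor, distinct districts use disjoint hidden variables, and a shared set has the same factors in both sources.

### The map $\Psi$

Suppose the kernels are positive and $C$ is a union of districts of $S$. Factoring over districts and telescoping gives the formula of Tian and Pearl (2002):

$$Q_s[C]=\prod_{v\in C}\frac{Q_s[S_{\le v}]}{Q_s[S_{<v}]}.\tag{6}$$

To delete a district from $Q_s[S]$, first integrate out its continuous members, which are heads. Its remaining members form a union of districts of $S\setminus K$. Compute their kernel from $Q_s[S\setminus K]$ by (6), and divide by it.

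Fixing a deletion sequence for each $C\in\mathcal I_s$ gives a formula $Q_s[C]=\mathrm{ID}_{s,C}(q_s)$. Given the discrete margin $q_s^\circ=\int q_s\,d\nu_K$, it is linear in $q_s$. Its coefficients involve only discrete variables and are rational in $q_s^\circ$, with positive denominators when $q_s^\circ>0$.

Put $\Psi_s(q_s)=(\Pi_C\mathrm{ID}_{s,C}(q_s))_{C\in\mathcal I_s}$. Let $\Psi$ collect these blocks, taking the shared ones from the OBS. These maps are smooth on the open subset of $L^2$ where the discrete margins are positive. Every working model with positive kernels satisfies $q=F(\Psi(q))$.

### Passing from models to working models

Call a set of pairs $q$ *closed* if it contains the limits of its uniformly bounded, weak-* convergent sequences.

**Lemma 3.** A closed set that contains the pair of every model contains the pair of every working model.

*Proof.* Start from a working model. Redraw each continuous variable uniformly within its dyadic interval of length $2^{-m}$. Continuous variables have no children, so this is again a working model. Its pair converges boundedly and almost everywhere to the original as $m\to\infty$. We may thus fix $m$.

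The pair now lies in a finite-dimensional space, and it is an average over any one hidden variable. By Carathéodory's theorem we can make the hidden variables finitely supported, one at a time, without changing it. This argument is from Rosset et al. (2018).

For continuous $c$, let the *message* of $c$ list the values of its parents in $\bar G$ and, if $c\in\bar\Delta$, the source. All messages fit in some fixed number $r$ of bits. Every parent of $v$ in $\bar G$ is $U_v$, a $G$-parent of $v$, or an entry in the message of a continuous $G$-parent. Likewise, each $v\in\bar\Delta\setminus(\Delta\cup\{A\})$ can read the source from such a message.

Now define mechanisms on $G$. Each $v$ draws $U_v$ privately, reads its other inputs, and applies $\bar k_v^s$. If $v$ is continuous, it then overwrites its binary digits $j+1,\dots,j+r$ with its message, where $j\ge m$. Invalid messages are handled by any fixed rule. These mechanisms agree between the sources on $W\setminus\Delta$.

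The resulting pairs are bounded uniformly in $j$. They have the same integrals as the target on all cells of length $2^{-j}$, so they converge weak-* to it. Finally, mixing each mechanism with weight $\varepsilon$ of $\nu_v$ gives models, whose pairs converge uniformly as $\varepsilon\to0$. ∎

### The blocks vary freely

**Lemma 4.** At every model there is a dense subspace $\mathcal H^0\subseteq\mathcal H$ with the following property. For each $g\in\mathcal H^0$ there are working models, indexed by $t$ near $0$, whose kernels are polynomials in $t$ with bounded coefficients. They agree with the given kernels at $t=0$, and their blocks have derivative $g$ there. Moreover, $\dot\Psi\dot F$ is the identity, and $I_s$ is equivalent to the squared norm on $\mathcal H_*\oplus\mathcal H_s$.

*Proof.* Use the working model of Lemma 2. Fix a block with set $C$. For $v\in C$, take bounded functions $f_v(x_v,x_{\mathrm{pa}(v)})$ with $\int f_v\,d\nu_v=0$.

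Choose a spanning tree of links in $C$. For each tree edge, add an independent fair sign to a common hidden parent of its endpoints. Let $\zeta_v$ be the product of the signs at $v$. For $T\subseteq C$,

$$\mathbb E\prod_{v\in T}\zeta_v=\mathbf 1\{T=\emptyset\text{ or }T=C\},\tag{7}$$

because every other $T$ contains exactly one endpoint of some tree edge.

Add $t_v\mathbf 1_{\Omega_v}\zeta_vf_v\,\nu_v$ to the mechanism of each $v\in C$, in the source or sources to which the block belongs. For $v\notin\bar\Delta$, do so in both sources. For small $t_v$ this gives a working model.

By (7), a kernel $Q_s[S]$ changes only if $S\supseteq C$ and all of $C$ was perturbed in source $s$. The chosen block changes by

$$\prod_{v\in C}t_vP(\Omega_v)f_v.$$

Any other block that changes has a strictly larger set. To see this, note that if $C$ indexes both a trial-only and an OBS-only block, then it meets $\bar\Delta$. In the other source, only a proper subset of $C$ was then perturbed.

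The products $\prod_vf_v$ span a dense subspace of $\mathcal H_C$. Indeed, $\mathcal H_C$ is the closed span of the products $\prod_{w\in C\cup\mathrm{pa}(C)}h_w(x_w)$, with bounded factors that are centered at the heads. We distribute these factors among the $f_v$ as follows:

- A head keeps its own factor.
- A parent outside $C$ gives its factor to a child in $C$.
- A non-head $w\in C$ is discrete, so it has a centered function $\chi_w$ with no zeros. It keeps $\chi_w$ and gives $h_w/\chi_w$ to a child in $C$.

Let $\mathcal H^0$ be the span of the changes in $\psi$ produced by these perturbations. Downward induction on $|C|$ shows that its closure contains the space of every block. So $\mathcal H^0$ is dense.

To realize a finite linear combination, apply the perturbations together with independent signs. In each, hold all $t_v$ but one at a small constant, and make the last proportional to $t$. By (7), a term survives in a kernel only if it uses all or none of the factors of each perturbation. The kernels are therefore polynomials in $t$ with the required constant and linear terms. Each coefficient is bounded by a multiple of a sum of original kernels.

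Differentiating the identification formulas along these paths shows that $\dot\Psi_s\dot F_s$ returns the blocks of source $s$. This extends from $\mathcal H^0$ to $\mathcal H$ by continuity. Both remaining claims follow, since $\dot\Psi_s$ is bounded and the densities are bounded above and below. ∎

Below, continuous identities in $g$ are checked along these paths and extended by density. In particular, $\ell_O(g)$ has mean zero, and $\ell_R(g)$ has mean zero under $P_R$ and under each interventional law $q_R(\cdot,a)$.

### Proposition 1

Write the objective in (3) as $\{2(\dot\theta-\omega)-I_R\}+\{2\omega-\kappa I_O\}$. Maximizing the two parts separately shows that $B(\kappa)$ is at most the minimum in (4).

By Lemma 4, (3) has a maximizer $g^\star$. Writing $I_s(\cdot,\cdot)$ for the bilinear forms, it satisfies

$$\dot\theta=I_R(g^\star,\cdot)+\kappa I_O(g^\star,\cdot),\qquad B(\kappa)=I_R(g^\star)+\kappa I_O(g^\star).\tag{8}$$

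The functional $\omega=\kappa I_O(g^\star,\cdot)=\dot\theta-I_R(g^\star,\cdot)$ vanishes on $\mathcal H_R$ and on $\mathcal H_O$, so it lies in $\mathcal H_*$. For this $\omega$, the vector $g^\star$ maximizes both parts, which gives equality.

Letting $\kappa\to\infty$ gives $B(\infty)=\inf_\omega B_R(\dot\theta-\omega)$. This is the squared distance, in the norm dual to $I_R$, from $\dot\theta$ to the annihilator of $\mathcal H_R$. It equals the squared norm of the restriction of $\dot\theta$ to $\mathcal H_R$, as claimed.

Finally, suppose $B_R(\dot\theta-\omega)<B(0)$. Convexity gives $B_R(\dot\theta-t\omega)\le B(0)-ct$ for $t\in[0,1]$ and some $c>0$, while $B_O(t\omega)=O(t^2)$. Take $t$ small. ∎

### Theorem 1

Bounded weak-* convergence of $q$ implies the same convergence of the sample density $(\pi q_R)^{\otimes n}\otimes q_O^{\otimes N}$. It suffices to check this on product functions, which span a dense subspace of $L^1$. The target $\theta(q)$ converges too.

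(i) The estimator $T$ is integrable under the uniform model, so it lies in $L^1(\nu^{n+N})$. The pairs at which it is unbiased therefore form a closed set. By Lemma 3, it is unbiased along every path of Lemma 4.

The sample likelihood ratio along a path is a polynomial in $t$ with bounded coefficients. Differentiating gives $\dot\theta(g)=\operatorname{Cov}(T,\Lambda)$, where $\Lambda$ is the sum of the scores of all records. Hence

$$2\dot\theta(g)\le n\operatorname{Var}(T)+\frac{\operatorname{Var}(\Lambda)}n=n\operatorname{Var}(T)+I_R(g)+\frac NnI_O(g).$$

Take the supremum over $g\in\mathcal H^0$.

(ii) Let $\alpha_n$ be the worst-case error probability. The pairs satisfying $P_q(L_n>c)\le\alpha_n$ for all $c>\theta(q)$ form a closed set. By Lemma 3, it contains all working models.

Take $g\in\mathcal H^0$ with $\dot\theta(g)=-h'<-h$, and put $t=n^{-1/2}$. For large $n$, the event $\{L_n>\theta-h/\sqrt n\}$ has probability at most $\alpha_n$ at the point $t$ of the path. The path is smooth with bounded scores, so its log likelihood ratio converges to $N(-I/2,I)$, where $I=I_R(g)+\kappa I_O(g)$.

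The Neyman–Pearson lemma then bounds the limiting probability of the event at $t=0$ by $\Phi(\sqrt I-z_{1-\alpha})$ (van der Vaart, 1998, Ch. 15). The infimum of $I$ over such $g$ is $h'^2/B(\kappa)$. Let $h'\downarrow h$. ∎

### Theorem 2

*Unbiasedness.* Averaging over cells of a fixed length commutes with the identification formulas and with each $\Pi_C$. It also commutes with $F$, because a continuous variable occurs in at most one factor of each product. Thus the inner product in (5) is a rational function of finitely many cell integrals of $q$.

Its denominators involve only the discrete margins, so one polynomial $D$, positive when the margins are, clears them for all $j$. The cell integrals are $\mathbb E_R[\mathbf 1_{\rm cell}/\pi]$ and $\mathbb E_O[\mathbf 1_{\rm cell}]$. So $\Gamma_j$ is a polynomial in such means, and $\mathbb E\widehat\Gamma_j=0$. The weights $\widehat\beta$ are bounded and independent of the evaluation records, so $\widehat\theta$ is unbiased.

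*The control variates suffice.* At a model,

$$\nabla\Gamma_j=D\,(\mathrm{id}-\dot F\dot\Psi)^*c_j.$$

The $c_j$ span a dense subspace. The orthogonal complement of the gradients is therefore $\ker(\mathrm{id}-\dot F\dot\Psi)$, which is the range of $\dot F$ by Lemma 4. So their closed span consists of all pairs $(d_R,d_O)$ orthogonal to that range.

Any such pair satisfies

$$\dot\theta(g)=\operatorname{Cov}_R(Z-d_R/\pi,\ell_R(g))-\operatorname{Cov}_O(d_O,\ell_O(g)).$$

Bounding the two covariances as in the proof of Thm. 1 gives $\Sigma(\beta)\ge B(N/n)$.

For finite $\kappa$, (8) shows that

$$d_R=\pi\{Z-\ell_R(g^\star)\},\qquad d_O=-\kappa\,\ell_O(g^\star)$$

is such a pair. Its variance at ratio $\kappa$ is $I_R(g^\star)+\kappa I_O(g^\star)=B(\kappa)$. The function $B$ is continuous on $(0,\infty]$, since $B$ is nonincreasing and $\kappa B(\kappa)$ is nondecreasing. Hence $\min_\beta\Sigma(\beta)\to B(\kappa)$ as $n,J\to\infty$. For $\kappa=\infty$, use the pair for a large finite ratio and then let that ratio grow.

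*Estimating the weights.* First fix $J$. All functions involved are bounded, and so is $n/N$. The following statements therefore hold uniformly over models and over $\beta\in[-J,J]^J$.

By the Hoeffding decomposition, the scaled error with fixed weights $\beta$ is a sum of independent centered terms of size $O(n^{-1/2})$, plus a remainder with second moment $O(1/n)$. Its variance is $\Sigma(\beta)+o(1)$. By Lindeberg's theorem, its law is within $o(1)$ of $N(0,\Sigma(\beta))$ in the Lévy metric.

The coefficients of $\Sigma$ are polynomials in means of bounded functions, so $\mathbb E\sup_\beta|\widehat\Sigma-\Sigma|=o(1)$. With probability tending to one, the term $1/J$ then keeps $\widehat B^{1/2}$ above $\Sigma(\widehat\beta)^{1/2}$ by a positive constant. This gives the coverage claim.

All these errors still vanish if $J\to\infty$ slowly enough. In each model we then have $\Sigma(\widehat\beta)\to B(\kappa)$ in $L^1$. Conditioning on the tuning records gives (i). For the trial-only claim, repeat the proof with $F_R$ and $\Psi_R$. ∎

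### Theorem 3

The set $W^*$ is reached from $W$ by deleting heads. Hence

$$\theta=\sum_a(2a-1)\int y\,Q_R[W^*]\,d\nu_{W^*},\tag{9}$$

and $\dot\theta$ involves only blocks contained in $W^*$.

**Part (i).** The trial score is the sum of $\dot Q_R[C]/Q_R[C]$ over the districts $C$ of $W$. By (6), $Q_R[C]$ is the product over $v\in C$ of the trial's conditional density of $x_v$ given its predecessors. The scores of these conditional densities are martingale differences. So $I_R$ is a sum over districts, and each term involves only blocks within its district.

The supremum defining $B(0)$ may therefore be restricted to blocks in the districts that meet $W^*$. None of these blocks is shared, since a shared set contains a shared variable. By (4), $B(0)=B(\infty)$.

**From one model to generic models.** By Lemma 4, $B(0)=\langle\dot\theta,I_R^{-1}\dot\theta\rangle$ on the trial's blocks. The same formula, with $\dot\theta$ and the form $I_R$ restricted to $\mathcal H_R$, gives $B(\infty)$. Both are continuous in $q$ in the supremum norm.

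Given two models, place their hidden variables side by side and mix their mechanisms with weights $1-t$ and $t$. The kernels are polynomials in $t$ and stay bounded below. So $B(0)$ and $B(\infty)$ are real analytic on $[0,1]$. If $B(0)-B(\infty)$ or $B(\infty)$ is positive at $t=1$, it is positive for all but finitely many $t$. Each genericity claim thus needs only one model as a witness.

**Gate models.** Fix small $0<\eta\le\varepsilon$. Give each $w$ a *bit* $b_w$, which indicates $x_w=1$ if $w$ is discrete and $x_w\ge1-\varepsilon$ if it is continuous. Let $\mu_w^1$ be the uniform density on $\{b_w=1\}$. Let $\mu_w^0$ be a density on $\{b_w=0\}$, bounded above and below there, with mean at most $\varepsilon$.

The *inputs* of $w\in W$ are the bits of its recorded $G$-parents. Set $b_w=1$ with probability $1-\eta$ if all inputs equal $1$, and with probability $\varepsilon$ otherwise. Then draw $x_w$ from $\mu_w^{b_w}$. Use these mechanisms in both sources, and let $A$ be uniform in the OBS. Unless marked, constants below do not depend on $\varepsilon$ or $\eta$.

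**Part (ii).** Let $v$ be shared and prognostic. Put $u=v$ if $v$ is a cause, and otherwise let $u$ be the cause in the definition. Add a coin $\xi\sim\mathrm{Bernoulli}(t)$ to the inputs of $u$ and $v$, through their common hidden parent or privately if $u=v$. Work at $t=1/2$. Write $\mathbb E_a$ for expectation under $q_R(\cdot,a)$.

If $a=\xi=1$, all bits equal $1$ except with probability $O(\eta)$. If $a=0$ or $\xi=0$, a zero travels along a directed path to $Y$ except with probability $O(\varepsilon)$. Also, $\xi=0$ gives $b_v=0$ with probability $1-\varepsilon$. Hence

$$\mathbb E_1(Y-b_v)^2+\mathbb E_0Y^2=O(\varepsilon).\tag{10}$$

Let $g_0$ be the direction in which the blocks move as $t$ varies. The density is affine in $t$, so $|\ell_R(g_0)|\le2$. Since $\dot\theta(g_0)=1-O(\varepsilon)$, we get $B(0)\ge1/16$ for small $\varepsilon$. It remains to show that $B(\infty)$ is small.

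Let $S$ consist of $v$ and its ancestors in $\bar G$ with $A$ removed. All its members other than $v$ are discrete. Since $v$ is shared, there is a deletion sequence $S=S_0\supset\dots\supset S_k=\{v\}$. Let $\mathsf p_i$ be the finite law of $(x_{S_i\setminus\{v\}},b_v)$ under $Q_R[S_i]$, with all discrete variables outside $S_i$ set to $1$.

Put $\lambda=\mathsf p_k(b_v=1)$, which depends only on the shared block $\{v\}$. We claim that, in every direction $g$,

$$|\dot\lambda(g)|\le C_\varepsilon\|\dot{\mathsf p}_0(g)\|_1,\tag{11}$$

with $C_\varepsilon$ independent of $\eta$.

Deleting a head is a marginalization, which does not increase this norm. Deleting a district $C$ gives, by (6),

$$\mathsf p_{i+1}(x)=\frac{\mathsf p_i(x,\mathbf 1_C)}{\prod_{w\in C}\rho_w},$$

where $\rho_w$ is the $\mathsf p_i$-probability that $x_w=1$ given its predecessors in $S_i$. Every gate outputs $1$ with probability at least $\varepsilon$, so $\rho_w\ge\varepsilon$. The quotient rule gives $\mathbb E_{\mathsf p_i}|\dot\rho_w|\le2\|\dot{\mathsf p}_i\|_1$. Therefore

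$$\|\dot{\mathsf p}_{i+1}\|_1\le\varepsilon^{-|C|}(1+2|C|/\varepsilon)\|\dot{\mathsf p}_i\|_1,$$

which proves (11).

The law $\mathsf p_0$ is a margin of $q_R(\cdot,1)$. By (11) and the Hahn–Banach theorem, there is a function $\phi(x_{S\setminus\{v\}},b_v)$ with $|\phi|\le C_\varepsilon$ and $\dot\lambda(g)=\mathbb E_1[\phi\,\ell_R(g)]$ for all $g$.

No member of $S\setminus\{v\}$ equals or descends from $u$ or $v$ in $G$. So, under $a=1$, they all equal $1$ except with probability $O(\eta)$. Put $\gamma=\phi(\mathbf 1,1)-\phi(\mathbf 1,0)$. Since scores are centered, the Cauchy–Schwarz inequality gives

$$\dot\lambda(g)=\gamma\,\mathbb E_1[b_v\ell_R(g)]+O\big(C_\varepsilon\sqrt{\eta I_R(g)}\big).\tag{12}$$

In the direction $g_0$, we have $\dot\lambda(g_0)=1-O(\varepsilon)$ and $|\ell_R(g_0)|\le2$. So (12) forces $|\gamma|\ge1/4$ once $\eta$ is small enough in terms of $\varepsilon$.

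Now take any $g\in\mathcal H_R$ with $I_R(g)=1$. Then $\dot\lambda(g)=0$, and (10) and (12) give

$$\dot\theta(g)=\mathbb E_1[Y\ell_R(g)]-\mathbb E_0[Y\ell_R(g)]=O(\sqrt\varepsilon+C_\varepsilon\sqrt\eta).$$

For small $\eta$, (4) yields $B(\infty)=O(\varepsilon)$. Together with $B(0)\ge1/16$, the genericity argument, and Prop. 1, this proves (ii).

**Part (iii), when all districts of $W^*$ are shared.** In (9), $Q_R[W^*]$ is then a product of formulas $\mathrm{ID}_{O,C}(q_O)$. The only variable of $W^*$ that can be continuous is $Y$. Hence $\theta=M_1/M_2$ with $M_2>0$, where $M_1$ and $M_2$ are polynomials in OBS means of indicators of the discrete variables and their products with $Y$.

Split the OBS in half. From the first half, form the U-statistic $\widetilde M_2$ and put $\widehat w=1/\max(\widetilde M_2,1/N)$. From the second, form the U-statistics $\widehat M_1$ and $\widehat M_2$. With one trial value $Z_1$, set

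$$T=\widehat w\widehat M_1+(1-\widehat w\widehat M_2)Z_1.$$

Use $Z_1$ alone if $N$ is too small. By independence, $\mathbb E[T\mid\widehat w]=\theta$. Also,

$$T-\theta=\widehat w(\widehat M_1-\theta\widehat M_2)+(1-\widehat w\widehat M_2)(Z_1-\theta).$$

By Hoeffding's inequality for U-statistics, $\widetilde M_2\ge M_2/2$ outside an event of exponentially small probability. On that exceptional event, $T=O(N)$. Off it, for large $N$, $\widehat w$ is bounded and $1-\widehat w\widehat M_2=\widehat w(\widetilde M_2-\widehat M_2)$. Both terms therefore have second moment $O(1/N)$.

**Part (iii), when a district $C$ of $W^*$ is not shared.** Then $C$ indexes a trial-only block. By (2) and (9), a direction $g$ in this block has

$$\dot\theta(g)=\sum_a(2a-1)\int y\,g\,Q_R[W^*\setminus C]\,d\nu_{W^*}.$$

Take the gate model with $\eta=\varepsilon$ and no coin, and let

$$g=\prod_{w\in C}\Big\{(\mu_w^1-\mu_w^0)(x_w)\prod_{z\in\mathrm{pa}(w)}b_z\Big\}\in\mathcal H_C.$$

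Expand $g$ into $2^{|C|}$ signed terms, each of which prescribes the bits on $C$. Up to a total error $O(\varepsilon)$, we may replace $y$ by $b_Y$ and set $b_w=\prod_{z\in\mathrm{pa}(w)}b_z$ for $w\in W^*\setminus C$.

A nonzero contribution requires $b_Y=1$. In such a contribution, any member of $W^*$ with bit $1$ has all its parents' bits equal to $1$. Working backward from $Y$, all bits in $W^*\cup\{A\}$ equal $1$. This configuration contributes $1$, so $\dot\theta(g)=1+O(\varepsilon)\ne0$. By (4), $B(\infty)>0$ at this model, and hence generically. ∎

### Corollary 2

Let $c$ be the continuous covariate. If $c$ is shifted, then $\bar\Delta=V$ and Thm. 3(i) applies.

Suppose no component of $X$ is shifted. The hidden variable $U_c$ is a parent of every recorded variable. So every nonempty set is connected, and the reachable sets are the subsets of $V_s$ closed under taking parents within $V_s$. The shared sets are the nonempty ones contained in $X$.

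Take any $(r_R,r_O)\in L^2(\nu)^2$ such that $r_R(\cdot,0)$, $r_R(\cdot,1)$, and $r_O$ have a common $X$-margin with integral zero. Its margin on a reachable set $C$ depends only on $x_{C\cup\mathrm{pa}(C)}$, and its shared margins agree. The linearized recursion (2) therefore recovers the pair from the projections of these margins. So the pair lies in the range of $\dot F$. Conversely, every element of that range has this form.

Thus the scores are $\ell_R=\ell_X+\ell'$ and $\ell_O=\ell_X+\ell''$. Here $\ell_X$ is any centered function of $X$, and the other terms are subject only to $\mathbb E_R[\ell'\mid X,A]=0$ and $\mathbb E_O[\ell''\mid X]=0$. It follows that

$$\dot\theta=\mathbb E_R[\tau\ell_X]+\mathbb E_R\big[(Z-\mathbb E_R[Z\mid X,A])\,\ell'\big],$$

$$I_R+\kappa I_O=(1+\kappa)\,\mathbb E_R\ell_X^2+\mathbb E_R\ell'^2+\kappa\,\mathbb E_O\ell''^2.$$

Maximizing (3) over each term separately gives $\operatorname{Var}_R(\tau)/(1+\kappa)+\mathbb E_R\operatorname{Var}_R(Z\mid X,A)$, which is the stated value. ∎
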